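# A Linear Proximity Bound between the Stochastic and Mean-Value Plans for the Two-Stage Empty Container Repositioning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for the stochastic empty container repositioning (ECR) problem are often started from the plan that is optimal for the mean data. We ask how far from this plan the true optimum can lie. We consider one container type, divisible flows, deterministic costs, and finitely many scenarios of supply, demand, and vessel capacity. Suppose that $n$ state nodes link the two stages and that every scenario differs from the forecast by at most $\Delta$ containers in total. We prove that each optimal plan of either problem is within $(4n-3)\Delta$, on every arc, of an optimal plan of the other. The factor does not depend on the costs, the probabilities, or the size of the second-stage network, and it is tight up to a constant. With $T$ stages, the worst-case factor is $\Theta(n)^{T-1}$. For two stages with independent data, integer costs, and bounded marginal costs, the hindsight solution of one random scenario is likely to be within a distance that grows only as the square root of the number of random entries. The mean-value plan can be off by a linear amount. Finally, no bound in terms of $n$ and $\Delta$ exists when two container sizes share vessel capacity.

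## 1. Introduction

Because trade is unbalanced, a liner operator must keep moving empty containers from surplus ports to deficit ports. The moves of the current week are fixed before later demands, returns, and free vessel slots are known. The problem is therefore modelled as a stochastic program on a time-space network. If the random data are replaced by their means, the program becomes a single minimum-cost flow problem, whose solution we call the *mean-value plan*.

### 1.1. Motivation

Zhou et al. [1] solve the two-stage ECR problem with a separable piecewise linear learning algorithm (SPELL). Its initial approximation, equation (25) of [1], is centred at the stocks $\bar s$ of the mean-value plan. The algorithm then corrects this approximation from samples. They compare the results with a posterior bound, which solves each sampled scenario with hindsight.

This design raises a question: *how far from $\bar s$ can the optimal stocks be?* For a single port with a newsvendor cost, they move no further than the demand does. In a network, however, one unexpected container may travel through many arcs, and the operator may hedge on each of them. These hedges can accumulate. It is not clear that their total is limited by the number of ports and vessels, since the second-stage network may be arbitrarily large.

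### 1.2. Literature Review

Stochastic ECR models were developed by Crainic et al. [2], Cheung and Chen [3], and Long et al. [4]. SPELL builds on the SHAPE algorithm of Cheung and Powell [5]. The related theory falls into three groups.

The first group compares stochastic and deterministic models. Madansky [6] and Birge [7] compare their costs. Wallace [8] and Maggioni and Wallace [9] show that their solutions may differ in structure. Homem-de-Mello et al. [10] show that a two-stage program with fixed recourse and costs can, under mild assumptions, be replaced by one suitably chosen scenario, which may lie outside the support. For networks, we bound the distance from such a scenario to the forecast.

The second group studies stability under a change of distribution [11, 12]. Its estimates for optimal values depend on the costs, and its estimates for solutions depend on the growth of the objective near its minimum.

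The third group gives proximity bounds that do not depend on costs. Granot and Veinott [13] treat deterministic networks. The theorem of Cook et al. [14] applies to the extensive form of a stochastic program. Its bound is proportional to the number of variables and to the largest subdeterminant, and the extensive form need not be totally unimodular [15]. Klein [16] and Cslovjecsek et al. [17] remove the dependence on the number of scenarios from Graver bounds and from integer proximity bounds. Those results concern general matrices and are doubly exponential in the block sizes. We know of no earlier bound for our question that is polynomial in $n$ and independent of the costs and of the size of the network.

Our proof uses the monotonicity of network flows in node prices, which goes back to Minty [18]. Its counting step resembles the bound of Benczúr and Karger [19] on the weakly connected edges of a graph.

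### 1.3. Contribution

We make four contributions. The first three concern one container type with divisible flows and deterministic costs.

First, we prove the two-stage bound $(4n-3)\Delta$ and show that the factor cannot be smaller than $n-3$ for even $n\ge4$. The key step is that an average of nearly market-clearing prices in a network is again nearly market-clearing, with a loss linear in $n$.

Second, we treat the multistage model that [1] proposes for future study. The factor compounds from stage to stage, and an example shows that this is unavoidable.

Third, under independence and bounded integer costs, we show that one posterior solution can be a much better centre than the mean-value plan.

Fourth, we show that the proximity bound fails when two container sizes share capacity.

Section 2 formulates the models, and Section 3 proves the proximity bound. Section 4 examines worst cases and independent data, and Section 5 concludes. The theorem on prices is proved in the appendix.

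## 2. Problem Formulation

We write the ECR model of [1] as a network. Its nodes represent ports and vessels at given times, together with an outside node that supplies leased containers and receives the final stock. Its arcs represent storage, loading, unloading, sailing, and leasing. The results hold for any directed graph.

We assume that there is one container type, that flows are real numbers, that costs are deterministic, and that the number of scenarios is finite. Capacities are finite, and an arc without a physical limit is given a large constant capacity. Table 1 lists the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $(N_t,A_t)$ | Nodes and arcs of stage $t=1,\dots,T$ |
| $I_t=N_t\cap N_{t+1}$ | State nodes at the end of stage $t$ |
| $n$ | Largest size of a set $I_t$ |
| $c_t,\ x_t$ | Costs and flows on $A_t$ |
| $s_t$ | Stocks passed on at the nodes of $I_t$ |
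| $\xi_t=(b_t,u_t)$ | Net supplies, summing to zero, and capacities |
| $\operatorname{div}x$ | Outflow minus inflow at each node |

For a vector $v$ with zero sum, let $\|v\|=\frac12\sum_i|v_i|$. For a price vector $p$, let $\operatorname{osc}(p)=\max_ip_i-\min_ip_i$. Then $|p^\top v|\le\operatorname{osc}(p)\|v\|$. The distance between two sets of data is
$$\|\xi-\xi'\|=\|b-b'\|+\sum_a|u_a-u'_a|.$$

### 2.1. Deterministic ECR Model

Only consecutive stages share nodes, and we set $I_0=I_T=\emptyset$. The outside node has one copy in each $I_t$ with $0<t<T$, and its copies are joined by arcs of zero cost. Thus, in the ECR problem, $n$ is the number of ports and vessels plus one. Stage $t$ has the constraints
$$\operatorname{div}x_t=b_t+s_{t-1}-s_t,\qquad 0\le x_t\le u_t,\tag{1}$$
where $s_t$ is zero outside $I_t$. Every feasible $s_t$ sums to zero.

Given forecasts $\bar\xi_t$, the deterministic problem $(D)$ minimizes $\sum_tc_t^\top x_t$ subject to (1). Eliminating the stocks turns it into one minimum-cost flow problem. The forecasts are usually the means, but we allow any forecasts for which $(D)$ is feasible.

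We call
$$f(s)=\min\{c^\top y:\ \operatorname{div}y=b+s,\ 0\le y\le u\}\tag{2}$$
a *network function* on a node set $I$, where $s$ is zero outside $I$ and infeasibility gives $+\infty$. Let $f_t(s)$ be the least cost of stages $t,\dots,T$ under the forecasts when $s_{t-1}=s$. This is a network function on $I_{t-1}$.

### 2.2. Stochastic ECR Model

The two-stage problem is
$$(S_2):\quad\min\{c_1^\top x_1+E_\omega Q(s_1,\omega):\ (x_1,s_1)\text{ satisfies (1)}\},$$
where $Q(s,\omega)$ is the least second-stage cost with data $\xi_2(\omega)$.

The $T$-stage problem $(S_T)$ is defined on a finite scenario tree. Each tree node $\nu$ of stage $t$ has data $\xi_\nu$, and the root has data $\bar\xi_1$. Define
$$Q_\nu(s)=\min\{c_t^\top x_t+F_\nu(s_t):\ \text{(1) holds with data }\xi_\nu\text{ and }s_{t-1}=s\},$$
$$F_\nu=\sum_{\mu\text{ child of }\nu}P(\mu\mid\nu)\,Q_\mu,$$
with $F_\nu=0$ at the leaves. Problem $(S_T)$ is the minimization at the root. We assume that it is feasible and that all probabilities are positive. A *plan* is a first-stage solution $(x_1,s_1)$.

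Let $\Delta_t$ be the largest value of $\|\xi_\nu-\bar\xi_t\|$ over the tree nodes of stage $t$. It measures the total deviation over all ports, vessels, and periods of that stage. For $T=2$, we write $\Delta=\Delta_2$.

## 3. Proximity Analysis

Our main result is the following.

**Theorem 1.** *Under the assumptions of Section 2, let*
$$B=\sum_{t=2}^T(4n-3)^{t-1}\Delta_t,$$
*so that $B=(4n-3)\Delta$ for two stages.*

(i) *Every optimal plan of $(S_T)$ is an optimal plan of $(D)$ after a suitable vector $\sigma$ on $I_1$, with zero sum and $\|\sigma\|\le B$, is added to the second-stage supplies.*

(ii) *For every optimal plan of either $(S_T)$ or $(D)$, the other problem has an optimal plan that differs from it by at most $B$ in each coordinate of $x_1$ and $s_1$.*

Part (i) says that the stochastic optimum solves a pure network flow problem with safety stocks of total size at most $B$.

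The proof compares cost functions through their responses to prices. For a polyhedral convex function $F$ with nonempty bounded domain, let
$$D_F(p)=\arg\min_s\{F(s)-p^\top s\}.$$
Thus $s\in D_F(p)$ exactly when $p\in\partial F(s)$. Let $e(F,f)$ be the least number $e$ such that, for every $p$, each point of $D_F(p)$ is within distance $e$ of $D_f(p)$ in the norm $\|\cdot\|$.

We use two standard facts. The subdifferential of a sum of polyhedral functions is the sum of their subdifferentials [20, Theorem 23.8]. Also, every arc vector $z$ has a *conformal decomposition* [21]. This expresses $z$ as a nonnegative combination of simple paths and simple cycles that traverse each arc in the direction given by the sign of $z$. The paths run from nodes of positive divergence to nodes of negative divergence, and their weights sum to $\|\operatorname{div}z\|$.

The first proposition is a classical sensitivity property (compare [13, 14]). We prove it in the form that we need.

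**Proposition 1.** *Consider two solvable minimum-cost flow problems with the same graph and costs and with data $\xi$ and $\xi'$. Some arcs may be unrestricted in both problems. For each optimal flow $y$ of the first, the second has an optimal flow $y'$ such that $y'-y$ has a conformal decomposition of total weight at most $\|\xi-\xi'\|$.*

*Proof.* Choose an optimal $y'$ that minimizes $\sum_a|y'_a-y_a|$, and decompose $y'-y$. The paths have total weight $\|b-b'\|$.

Let $C$ be one of the cycles. Suppose that $y+\varepsilon C$ and $y'-\varepsilon C$ are feasible for their respective problems when $\varepsilon>0$ is small. Then $C$ has zero cost, so $y'-\varepsilon C$ is optimal and closer to $y$, a contradiction.

Hence $C$ contains an arc with $y_a=u_a<y'_a$ or with $y'_a=u'_a<y_a$. The cycles through such an arc have total weight at most $|y'_a-y_a|\le|u'_a-u_a|$. Summing over these arcs completes the proof. □

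The next proposition shows that minimizing over one more stage adds only the deviation of that stage.

**Proposition 2.** *Let $\nu$ be a tree node of stage $t$, let $s\in D_{Q_\nu}(p)$, and let $(x,s')$ attain $Q_\nu(s)$. There is a vector $\sigma$ on $I_t$ with $\|\sigma\|\le e(F_\nu,f_{t+1})$ such that $(s,x)$ extends to an optimal solution of the following deterministic problem: minimize the cost of stages $t,\dots,T$ minus $p^\top s_{t-1}$, with data $\xi_\nu$ in stage $t$, the forecasts afterwards, and $\sigma$ added to the supplies of stage $t+1$. Consequently, for $t\ge2$,*
$$e(Q_\nu,f_t)\le\|\xi_\nu-\bar\xi_t\|+e(F_\nu,f_{t+1}).\tag{3}$$
*Here $p$ and $s$ are absent if $t=1$. If $t=T$, then $\sigma$ is absent and $e(F_\nu,f_{T+1})=0$.*

*Proof.* By the sum rule, there is $p'\in\partial F_\nu(s')$ such that $(s,x,s')$ minimizes
$$c_t^\top x_t-p^\top s_{t-1}+p'^\top s_t$$
subject to (1). Choose $s''\in D_{f_{t+1}}(p')$ with $\|s''-s'\|\le e(F_\nu,f_{t+1})$, and put $\sigma=s''-s'$. Then
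$$f_{t+1}(s_t+\sigma)\ge f_{t+1}(s'')+p'^\top(s_t-s'),\tag{4}$$
with equality at $s_t=s'$. Hence $(s,x,s')$ also minimizes $c_t^\top x_t-p^\top s_{t-1}+f_{t+1}(s_t+\sigma)$. This is the first assertion.

For (3), represent $s_{t-1}$ by unrestricted arcs from a new node to the nodes $i\in I_{t-1}$, with costs $-p_i$. Use Proposition 1 to remove $\sigma$ and to replace $\xi_\nu$ by $\bar\xi_t$. The resulting optimal flow has its initial stocks in $D_{f_t}(p)$. A simple path or cycle visits the new node at most once, so a unit of it changes $s_{t-1}$ by a vector of norm at most one. This gives (3). □

It remains to control the expectation. An average of network functions need not be a network function, so the argument above does not apply to it. We use the following theorem, which is proved in the appendix.

**Theorem 2.** *Let $f$ be a network function on $n$ nodes. Suppose that $s^k\in D_f(p^k)$ for $k=1,\dots,K$ and that $\|s^k-s^l\|\le\Gamma$ for all $k,l$. For any positive weights $\lambda_k$ summing to one, there is $s\in D_f(\sum_k\lambda_kp^k)$ with*
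$$\Big\|s-\sum_k\lambda_ks^k\Big\|\le2(n-1)\Gamma.$$

**Proposition 3.** *If $\nu$ is a tree node of stage $t<T$, then*
$$e(F_\nu,f_{t+1})\le(4n-3)\max_{\mu\text{ child of }\nu}e(Q_\mu,f_{t+1}).$$

*Proof.* Denote the maximum by $e$, and let $s\in D_{F_\nu}(p)$. By the sum rule, $p=\sum_\mu P(\mu\mid\nu)p^\mu$ with $s\in D_{Q_\mu}(p^\mu)$. Choose $s^\mu\in D_{f_{t+1}}(p^\mu)$ with $\|s^\mu-s\|\le e$.

Theorem 2 with $\Gamma=2e$ gives a point of $D_{f_{t+1}}(p)$ within $4(n-1)e$ of the average of the $s^\mu$. That average is within $e$ of $s$. □

*Proof of Theorem 1.* Let $e_t$ be the largest value of $e(F_\nu,f_{t+1})$ over the tree nodes of stage $t$. Then $e_T=0$, and Propositions 2 and 3 give
$$e_{t-1}\le(4n-3)(\Delta_t+e_t).$$
Hence $e_1\le B$. Part (i) is Proposition 2 at the root.

Now remove $\sigma$ by Proposition 1. A unit simple path or cycle changes each flow and each stock by at most one. Therefore, every optimal plan of $(S_T)$ is within $B$ of an optimal plan of $(D)$.

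Conversely, fix an optimal plan $(\bar x_1,\bar s_1)$ of $(D)$, and add $\varepsilon\sum_a|x_{1,a}-\bar x_{1,a}|$ to both objectives. This amounts to splitting each first-stage arc into two parallel arcs, so $n$ and the $\Delta_t$ do not change. A unit simple path or cycle changes the total flow of such a pair by at most one.

The fixed plan is now the only optimal plan of $(D)$. By what we have just proved, the perturbed stochastic problem has an optimal plan within $B$ of it. As $\varepsilon\to0$, any limit point of these plans is optimal for $(S_T)$. □

For SPELL, Theorem 1 shows that the restrictions $|s_i-\bar s_i|\le(4n-3)\Delta$ retain an optimal plan. The approximation at each state node therefore needs breakpoints only in this interval, however large the cargo volumes are.

## 4. Performance of Deterministic Plans

We first construct a test case that shows the order of the bound to be correct. We then consider independent data and shared vessel capacity.

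### 4.1. Test Case

Let $n=2k$ with $k\ge2$, and let $T\ge2$. For $1\le t<T$, the state nodes are $\alpha^t_1,\dots,\alpha^t_k$ and $\beta^t_1,\dots,\beta^t_k$. We add one node $\alpha^0_1=\beta^0_k$. The arcs are as follows.

- Each stage $t<T$ has a node $g_t$ and a *main arc* $\beta^{t-1}_k\to g_t$ of cost $(4k)^t$. It also has the arcs $g_t\to\alpha_i^t$ and $\beta_i^t\to\alpha_1^{t-1}$ for $1\le i\le k$.
- Each stage $t+1\ge2$ has the arcs $\alpha_i^t\to\beta_i^t$ for $i\le k$ and $\alpha_{i+1}^t\to\beta_i^t$ for $i<k$. These form a chain like those used in process flexibility [22].

All other costs are zero, and all capacities are large. The only nonzero supplies occur in stage $T$. They are $\zeta$ at $\alpha_1^{T-1}$ and $-\zeta$ at $\beta_k^{T-1}$.

A fair coin is observed at each stage $2,\dots,T$, until the first tail. We set $\zeta=1$ if all coins show heads and $\zeta=0$ otherwise. Thus a single container is uncertain, and news about it arrives gradually. The forecast is the mean $\bar\zeta=2^{1-T}$.

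The arc $\beta_i^t\to\alpha_1^{t-1}$ can be read as a reduction of a large planned shipment in the opposite direction. This substitution makes the network acyclic. Also, because the problem is a linear program, adding sufficiently expensive leasing arcs changes no optimal solution.

### 4.2. Tightness Analysis

**Theorem 3.** *In the test case, $\Delta_T=1-2^{1-T}$ and all earlier $\Delta_t$ are zero. The first main arc carries $(n/2-1)^{T-1}$ in every optimal plan of $(S_T)$, and it carries $2^{1-T}$ in every optimal plan of $(D)$. For $T=2$, the difference is $(n-3)\Delta$.*

*Proof.* Let $m_t$ be the flow on the main arc of stage $t$, and put $m_T=\zeta$. By conservation, the later stages take $m_{t+1}$ from $\beta^t_k$ and return $m_{t+1}$ to $\alpha_1^t$.

Fix $t<T$. Write $y_i$ for the flow into $\alpha_i^t$ from $g_t$, and $y_i'$ for the flow from $\beta_i^t$ to $\alpha_1^{t-1}$. For $i<k$, the flow on $\alpha^t_{i+1}\to\beta^t_i$ is
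$$q_i=\sum_{j\le i}(y'_j-y_j)-m_{t+1},\qquad\text{and}\qquad 0\le q_i\le y_{i+1}.\tag{5}$$

In $(D)$, conservation at $\beta_k^t$ and $\alpha_k^t$ gives $m_t\ge y_k\ge m_{t+1}$. Equality is attained with $y_k=y_1'=\bar\zeta$ in every stage. Hence $m_1=\bar\zeta$ at every optimum.

In $(S_T)$, let $m_t$ denote the value when all coins so far show heads. Let $m_t'$ denote the value when the first tail occurs at stage $t$. Thus $m_T=1$ and $m_T'=0$. The flows $y_i,y_i'$ are chosen before the next coin is seen. Applying (5) to both outcomes gives $y_{i+1}\ge m_{t+1}-m'_{t+1}$ for all $i<k$. With $h=k-1$, we obtain $m_t\ge h(m_{t+1}-m'_{t+1})$, and therefore
$$m_t\ge h^{T-t}-\sum_{r=t+1}^{T-1}h^{r-t}m_r'.\tag{6}$$

Each of $m_t$ and $m_t'$ occurs with probability $2^{1-t}$, so its weight in the objective is $\gamma_t=2(2k)^t$. By (6), the expected cost is at least
$$\sum_{t<T}\gamma_th^{T-t}+\sum_{r=2}^{T-1}\Big(\gamma_r-\sum_{t<r}\gamma_th^{r-t}\Big)m_r'.$$
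Each bracket is positive, because $\sum_{t<r}\gamma_th^{r-t}\le2k^r\sum_{t=1}^{r-1}2^t<\gamma_r$.

The first sum is attained by the following policy. While all coins show heads, put
$$y_2=\dots=y_k=y_1'=\dots=y'_{k-1}=h^{T-t-1},\qquad y_1=y_k'=0.$$
If the next coin shows heads, send $h^{T-t-1}$ on each arc $\alpha_i^t\to\beta_i^t$. Otherwise, send it on each arc $\alpha_{i+1}^t\to\beta_i^t$ and use no later arc.

Thus every optimal policy has all $m_r'=0$ and satisfies (6) with equality. In particular, $m_1=h^{T-1}$. □

For even $n\ge6$, Theorems 1 and 3 show that the worst-case amplification of an uncertainty in the last stage is $\Theta(n)^{T-1}$. With only six state nodes, one doubtful container can double the optimal first shipment with each additional stage.

### 4.3. Performance under Independent Data

If there are $m$ random entries of bounded range, then $\Delta$ may be of order $m$. Independence does not prevent the mean-value plan from being this far away.

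For example, let one port buy up to $m$ containers at unit cost in stage 1. In stage 2, each of $m$ customers needs one container. Each is reached from the port by an arc of zero cost whose capacity is independently $0$ or $2$ with equal probability. Leasing costs 3 at any node, and returning a container is free. Here $n=2$.

The mean-value plan buys $m$ containers. The true expected cost of buying $x$ is $x+3(m-E\min\{x,Z\})$, where $Z$ is binomial with parameters $m$ and $1/2$. Its left derivative is $1-3P(Z\ge x)$, which is positive for $x\ge m/2+\sqrt m$ by Chebyshev's inequality. The mean-value plan is therefore off by at least $m/2-\sqrt m$.

A posterior solution has a better guarantee. Let $T=2$, and assume the following.

(H1) The data $\xi_2$ are a sum of $m$ independent random vectors. Any two values of the $j$th vector are within distance $r_j$, and $V=\sum_jr_j^2>0$.

(H2) All costs are integers. There is an integer $W\ge1$ such that, for each scenario and each state $s$ feasible in stage 1, $Q(s,\omega)$ is finite and all its subgradients have oscillation at most $W$.

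The condition on $Q$ holds if the second stage is always feasible and containers can be leased and returned without limit at every state node, at a cost of at most $W/2$.

**Theorem 4.** *Assume (H1) and (H2), and let $0<\eta<1/(nW)$. Draw one scenario $\omega_0$. With probability at least $1-\eta$, every optimal plan of $(S_2)$ is within*
$$(4n-3)\sqrt{2V\big(n\ln(4W+2)+\ln(1/\eta)\big)},$$
*in each coordinate, of an optimal plan of the deterministic problem with data $\xi_2(\omega_0)$.*

*Proof.* Write $I=I_1$ and $D_\omega=D_{Q(\cdot,\omega)}$, and fix $i_0\in I$. Let $\mathcal P$ be the set of integer price vectors with $p_{i_0}=0$ and $\operatorname{osc}(p)\le W$. Optimal node potentials are defined by difference constraints with integer right-hand sides. Hence, after normalization to $p_{i_0}=0$, every subgradient in (H2) is a convex combination of subgradients in $\mathcal P$.

*Step 1: concentration.* For $p\in\mathcal P$ and $U\subseteq I$, let
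$$\rho_\omega(p,U)=\max\{s(U):s\in D_\omega(p)\},\qquad s(U)=\sum_{i\in U}s_i.$$
By (3), with one scenario taken as the forecast, changing the $j$th random vector changes $\rho_\omega(p,U)$ by at most $r_j$. McDiarmid's inequality [23] gives
$$P(|\rho_\omega-E\rho_\omega|>\tau)\le2e^{-2\tau^2/V}.$$
There are at most $\frac12(4W+2)^n$ pairs $(p,U)$. Put
$$\tau=\sqrt{(V/2)\big(n\ln(4W+2)+\ln(1/\eta)\big)}.$$
Then the set $\Omega_0$ of scenarios in which all these deviations are at most $\tau$ has probability at least $1-\eta$. Suppose that $\omega_0\in\Omega_0$.

*Step 2: nearby responses.* Let $\omega\in\Omega_0$, $p\in\mathcal P$, and $s\in D_\omega(p)$. Choose $\hat s\in D_{\omega_0}(p)$ nearest to $s$, together with an optimal flow and optimal potentials extending $p$.

Let $R$ be the set of nodes reachable from $\{i:s_i>\hat s_i\}$ by residual arcs of zero reduced cost. It contains no state node with $s_j<\hat s_j$, since an augmentation would then reduce the distance. No such residual arc leaves $R$, so $U=R\cap I$ satisfies $\hat s(U)=\rho_{\omega_0}(p,U)$. Therefore,
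$$\|s-\hat s\|=s(U)-\hat s(U)\le\rho_\omega(p,U)-\rho_{\omega_0}(p,U)\le2\tau.$$

*Step 3: averaging.* Let $(x^*,s^*)$ be optimal for $(S_2)$. There are $p_\omega\in\partial Q(s^*,\omega)$ such that this plan minimizes $c_1^\top x_1+\bar p^\top s_1$, where $\bar p=Ep_\omega$. Let $p^0=E[p_\omega\mid\Omega_0]$. Then $\operatorname{osc}(\bar p-p^0)\le2\eta W$.

After normalization, $p^0$ is a convex combination of prices to which Step 2 applies with $s=s^*$. As in Proposition 3, Theorem 2 gives $s''\in D_{\omega_0}(p^0)$ with $\|s''-s^*\|\le2(4n-3)\tau$.

By the argument in (4), $(x^*,s^*)$ is an optimal plan for the deterministic problem of $\omega_0$ with two changes: the extra supply $s''-s^*$ and the extra cost $(\bar p-p^0)^\top s_1$. Removing the extra supply by Proposition 1 gives an optimal flow whose plan is within $2(4n-3)\tau$ of $(x^*,s^*)$.

A unit simple cycle changes $s_1$ by a vector of norm at most $n/2$. The extra cost therefore changes the cost of the cycle by at most $\eta Wn<1$. Since the original costs are integers, the flow has no residual cycle of negative original cost. It is thus optimal without the extra cost. □

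In the example above, $W=3$ and $V=4m$. For fixed $\eta$, one random scenario locates the optimum within $O(\sqrt m)$, whereas the mean scenario misses it by about $m/2$.

### 4.4. Shared Vessel Capacity

The full model of [1] lets several container sizes share a vessel. It is then a multicommodity problem, and two commodities are known to be as expressive as general linear programming [24]. The following example shows that Theorem 1 does not extend to it.

**Proposition 4.** *For each even $L\ge2$, there is a two-stage instance with 20 ft and 40 ft containers, two state nodes, $O(L)$ arcs, and one uncertain 20 ft container, in which the optimal and mean-value plans differ by $2^{L-1}$ containers on one arc.*

*Proof.* Measure all flows in twenty-foot equivalent units. For $\ell=1,\dots,L$, create two vessel legs $a_\ell$ and $a'_\ell$, each of capacity $2^{\ell-1}$. All their endpoints are distinct.

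Create orders $\ell=0,\dots,L$, each with its own origin and destination. Even orders use 20 ft containers and odd orders use 40 ft containers. Order 0 has size $\zeta$, equal to 0 or 1 with equal probability. Order $\ell\ge1$ has size $2^\ell$.

Connecting arcs, made prohibitively expensive for the other size, give order $\ell$ the following routes. If $\ell\ge1$, it may use $a_\ell$ or $a_\ell'$. If $\ell<L$, it has a detour through $a_{\ell+1}$ and then $a'_{\ell+1}$. The detour of order $L$ is a direct arc of unit cost, and this is the only first-stage arc. All other permitted moves are free. Orders using the same container size share no node, so there are no other routes.

Let $z_\ell$ be the flow on the detour of order $\ell$. Then $z_0=\zeta$. The two legs leave $2^\ell-2z_{\ell-1}$ units of capacity for order $\ell$, so $z_\ell\ge2z_{\ell-1}$. Equality is feasible whenever $\zeta\le1$. Hence the stochastic optimum has $z_L=2^L$, while the mean-value plan has $z_L=2^{L-1}$. □

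## 5. Conclusion

For one container type with divisible flows and deterministic costs, we have determined how far the stochastic ECR plan can be from the deterministic plan. In two stages, the worst-case distance is of order $n\Delta$, and the optimal plan is a deterministic network solution with safety stocks of at most that total size. Each further stage can multiply the distance by a factor of order $n$. Under (H1) and (H2), one posterior solution provides a centre with a square-root error bound. Shared capacity between container sizes destroys the proximity bound.

These results concern the location of the optimum and do not rely on the convergence of SPELL. Two questions remain open. The best constant in the two-stage bound lies between $n-3$ and $4n-3$ for even $n$. We also do not know whether a bound linear in $n$ holds when the plan must consist of whole containers.

## Appendix

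### A. Proof of the Price Averaging Theorem

We set up the notation, prove three lemmas, and then prove Theorem 2.

Let $f$ be given by (2) on the node set $I$. Put $p^0=\sum_k\lambda_kp^k$, and choose any $s^0\in D_f(p^0)$. For $k=0,\dots,K$, let $y^k$ be an optimal flow for $s^k$.

For a function $\phi$ on the nodes and an arc $a$, write $\nabla_a\phi=\phi(\text{tail of }a)-\phi(\text{head of }a)$. By linear programming duality, $p^k$ extends to a potential $\phi^k$ on all nodes such that
$$y_a^k\ \text{ minimizes }\ (c_a-\nabla_a\phi^k)\,y_a\ \text{ over }[0,u_a]\quad\text{for every }a.\tag{A.1}$$
Conversely, any flow that satisfies conservation outside $I$ and has property (A.1) yields a point of $D_f(p^k)$.

Put $z^k=y^k-y^0$ and $\pi^k=\phi^k-\phi^0$. Comparing (A.1) for two indices gives
$$(z_a^k-z_a^l)\,\nabla_a(\pi^k-\pi^l)\ge0\qquad(0\le k,l\le K).\tag{A.2}$$

From now on, $k$ and $l$ range over $1,\dots,K$. Fix a conformal decomposition of each $z^k$. Its paths join nodes of $I$. By (A.2) with one index equal to 0, the function $\pi^k$ does not increase along them. Let $w_{ij}^k$ be the total weight of its paths from $i$ to $j$.

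For $i,j\in I$, define
$$w_{ij}=\sum_k\lambda_kw_{ij}^k,\qquad d_{ij}=\sum_k\lambda_k|\pi_i^k-\pi_j^k|.$$
Since $\sum_k\lambda_k\pi^k=0$ on $I$, we have
$$d_{ij}=2\sum_l\lambda_l(\pi_j^l-\pi_i^l)^+.\tag{A.3}$$

For a nonempty set $X\subseteq I$, let $J_k=[\min_X\pi^k,\max_X\pi^k]$, let $o_k$ be its length, and put
$$R_{kl}=\sum_{i,j\in X}w_{ij}^k(\pi_j^l-\pi_i^l)^+.$$

The first lemma says that the paths of one scenario cannot climb far in the prices of another. The second bounds the total $d$-length of the paths within any set of state nodes. The third converts this into a bound on their total weight.

**Lemma 1.** *For every $X$, $k$, and $l$, we have $R_{kl}+R_{lk}\le\Gamma(o_k+o_l)$.*

*Proof.* The interval $J=J_k-J_l$ has length $o_k+o_l$. At each node, let $\chi$ be the point of $J$ nearest to $\pi^k-\pi^l$. Truncation preserves order, so (A.2) gives $(z_a^k-z_a^l)\nabla_a\chi\ge0$. Since $\operatorname{div}(z^k-z^l)=s^k-s^l$, it follows that
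$$\sum_a|z_a^k-z_a^l|\,|\nabla_a\chi|=\chi^\top(s^k-s^l)\le\Gamma(o_k+o_l).\tag{A.4}$$

Let $\mu$ be the truncation of $\pi^l$ to $J_l$, so that $\mu=\pi^l$ on $X$. Consider a path of $z^k$ from $i\in X$ to $j\in X$. The quantity $(\pi_j^l-\pi_i^l)^+$ is at most the sum of the increases of $\mu$ along this path.

Take a step from $v$ to $v'$, on an arc $a$, at which $\mu$ increases. Then
$$\pi^l(v)\le\mu(v)<\mu(v')\le\pi^l(v').$$
Thus $\pi^l$ increases strictly in the direction of $z_a^k$. By (A.2) for the indices $l$ and 0, we have $z_a^kz_a^l\le0$.

Along the path, $\pi^k$ is nonincreasing and hence stays in $J_k$. Both $\pi^k(v)-\mu(v)$ and $\pi^k(v')-\mu(v')$ therefore lie in $J$. Consequently,
$$\chi(v)\ge\pi^k(v)-\mu(v),\qquad\chi(v')\le\pi^k(v')-\mu(v').$$
Subtracting and using $\pi^k(v)\ge\pi^k(v')$ gives $|\nabla_a\chi|\ge\mu(v')-\mu(v)$.

The paths of $z^k$ through $a$ have total weight at most $|z_a^k|$. Summing over the paths gives
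$$R_{kl}\le\sum_{a:\ z_a^kz_a^l\le0}|z_a^k|\,|\nabla_a\chi|.$$
Exchanging $k$ and $l$ replaces $\chi$ by $-\chi$ and gives the same bound for $R_{lk}$ with $|z_a^l|$ in place of $|z_a^k|$. On the arcs in this sum, $|z_a^k|+|z_a^l|=|z_a^k-z_a^l|$. The lemma now follows from (A.4). □

**Lemma 2.** *For every spanning tree $\mathcal T$ of the complete graph on $X$,*
$$\sum_{i,j\in X}w_{ij}d_{ij}\le2\Gamma\sum_{\{i,j\}\in\mathcal T}d_{ij}.$$

*Proof.* By (A.3) and Lemma 1,
$$\sum_{i,j\in X}w_{ij}d_{ij}=\sum_{k,l}\lambda_k\lambda_l(R_{kl}+R_{lk})\le2\Gamma\sum_k\lambda_ko_k.$$
Since $\mathcal T$ connects $X$, we have $o_k\le\sum_{\{i,j\}\in\mathcal T}|\pi_i^k-\pi_j^k|$. Averaging over $k$ proves the lemma. □

**Lemma 3.** *We have $\sum_{i,j:\ d_{ij}>0}w_{ij}\le2(n-1)\Gamma$.*

*Proof.* Let $\mathcal T$ be a minimum spanning tree on $I$ for the lengths $d$. For $r>0$, its edges of length at most $r$ form a forest. By minimality of $\mathcal T$, any pair with $d_{ij}\le r$ lies in one component of this forest. Applying Lemma 2 to each component gives
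$$\sum_{i,j:\ d_{ij}\le r}w_{ij}d_{ij}\le2\Gamma\sum_{\{i,j\}\in\mathcal T:\ d_{ij}\le r}d_{ij}.$$
Multiply by $r^{-2}$ and integrate over $r>0$. For each positive length $d$, we have $\int_d^\infty d\,r^{-2}\,\mathrm dr=1$, while zero lengths contribute nothing. The left side becomes the sum in the statement. The right side is at most $2\Gamma(n-1)$. □

*Proof of Theorem 2.* Let $\hat z^k$ be the weighted sum of those paths of $z^k$ whose ends satisfy $d_{ij}=0$. Along such a path, $\pi^k$ is nonincreasing and has equal values at the ends, so it is constant.

On each arc of the path, we therefore have $\nabla_a\phi^k=\nabla_a\phi^0$, while $y_a^k\ne y_a^0$. By (A.1), two different points minimize the same linear function on $[0,u_a]$. Hence $c_a-\nabla_a\phi^0=0$.

Now consider
$$y=\sum_k\lambda_k(y^0+\hat z^k).$$
By conformality, each $y^0+\hat z^k$ respects the capacity bounds, and so does $y$. The flow $y$ satisfies conservation outside $I$, and it differs from $y^0$ only on arcs of zero reduced cost for $\phi^0$. It therefore yields a point $s\in D_f(p^0)$.

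Writing $\mathbf e_i$ for the unit vectors, we have
$$\sum_k\lambda_ks^k-s=\sum_{i,j:\ d_{ij}>0}w_{ij}(\mathbf e_i-\mathbf e_j).$$
By Lemma 3, this vector has norm at most $2(n-1)\Gamma$. □
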